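# Active sampling without the unlabeled sample

Claude

*Autonomous unpublished manuscript*

**Abstract** An output identification algorithm looks for one example of each value of an unknown function. We compare, on each distribution separately, an algorithm that has only an induced distribution example oracle with the best transductive algorithm, which sees $n$ unlabeled examples for free. For function classes of dimension $d$ we show: (1) For fixed $d$, the optimal ratio between the two costs is $(\log n)^{d\pm O(1)}$. (2) For $\log n\le d\le n$, it is $2^{\Theta(\sqrt{\log n\log d})}$. (3) Both lower bounds hold with three output values, while with two values the ratio is $O(d\log^5 n)$. (4) The upper bounds in (1) and (2) hold also for reliable active learning.

**Keywords** Active sampling · Output identification · Conditional sampling · Transductive learning · Competitive ratio · VC dimension

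## 1 Introduction

An algorithm that searches for rare events can reach its inputs in two ways. It may be handed a large unlabeled sample and choose which points to label. Or it may only steer a generator toward a region and pay for whatever comes out, as in simulation-based verification. Fine and Mansour (2007) formalized both for the *output identification* task, in which an example of each of the $m$ values of an unknown function must be found. They called the first the transductive setting, and modeled the second by an *induced distribution example oracle*. Their general result is transductive, while their oracle algorithms are for particular classes. They asked whether the transductive theory extends to the distributional setting.

We study a strong form of this question. Can a single oracle algorithm compete, on *every* distribution, with the best algorithm that sees a large unlabeled sample from that distribution?

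The sample can help a great deal. Consider halfplanes, under a distribution that puts mass $\epsilon$ on each vertex of a triangle and spreads the rest thinly over a circle inside it. After a look at the sample, it is enough to query the three vertices. The convex hull algorithm of Fine and Mansour keeps sampling the circle, and needs $\Omega(1/\epsilon)$ examples when the target cuts off an arc of mass $\epsilon$. In general the useful points may be recognizable only in combination, and may depend on earlier labels.

We determine the price of not seeing the sample. Let $d$ be the dimension of the class (the VC dimension when $m=2$). Suppose that every value has probability at least $1/n$, and that a typical sample of size $n$ can be output identified with $Q$ queries. We give an algorithm, which is told neither the distribution nor $Q$, that makes at most $(Q+m)(c\log n)^{d+5}$ oracle calls in expectation. Thus, for every class of finite dimension and every distribution, polylogarithmic transductive complexity implies polylogarithmic active sample complexity.

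The exponent is right up to an additive constant: there are three-valued classes on which every algorithm loses a factor of $(\log n)^{d-1-o(1)}$. For $\log n\le d\le n$ we prove matching upper and lower bounds of $2^{\Theta(\sqrt{\log n\log d})}$. The price is therefore not polynomial in $d$ and $\log n$, although it is $n^{o(1)}$ whenever $d=n^{o(1)}$. Binary output identification behaves differently, and there we lose only $O(d\log^5n)$.

The general upper bounds are not tied to output identification. If a typical sample can be completely labeled with few queries, then with the same overhead we learn a classifier that never errs and rarely abstains.

Our algorithm follows the scheme of Hegedűs (1995) and Hanneke (2007): form a majority guess, then query a small set that either refutes the guess or settles the task. In those works both steps inspect the entire sample, and we have to carry them out without it. For the first step we use shattered sets as a measure of progress, as do Hanneke (2012) and Goel et al. (2023). They rely on shattering probabilities, which can be far too small for us to estimate. We use instead a random walk whose analysis recalls randomized linear programming (Matoušek et al. 1996). The second step adapts the reweighting method of Clarkson (1995) and Brönnimann and Goodrich (1995). The lower bound is built from the secret sharing of Shamir (1979).

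Disagreement-based learning (Cohn et al. 1994) needs only induced samples, and its worst case is governed by the star number (Hanneke and Yang 2015). It suffers from the circle example above. Sabato and Hess (2016) emulate pool algorithms on a stream, but their emulation inspects many unlabeled pools. Hopkins et al. (2021) avoid storing the pool for classes that have a lossless compression scheme. Under the name of conditional sampling, the oracle has been studied in distribution testing (Chakraborty et al. 2013; Canonne et al. 2015) and geometric optimization (Gouleakis et al. 2017). Dughmi and Pour (2026) make a distribution-by-distribution comparison of a similar spirit for passive learning, where the price is quadratic. We know of no earlier general comparison between induced sampling and the optimal transductive algorithm.

## 2 The model

Let $\mathcal F$ be a class of functions from $\mathcal X$ to a set of $m\ge2$ values. We take $\mathcal X$ to be countable, to avoid questions of measurability; no bound depends on its size. There is an unknown target $f\in\mathcal F$ and an unknown distribution $D$.

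Given $Y\subseteq\mathcal X$, the oracle returns $\langle x,f(x)\rangle$, with $x$ drawn from $D$ conditioned on $Y$. It reports an error if $D(Y)=0$. Every call is charged, and there is no other source of data. An output identification algorithm knows $\mathcal F$, and terminates once the oracle has returned all $m$ values. We count calls and not running time.

We identify $g\in\mathcal F$ with the indicator of its graph, a binary function on $\mathcal Z=\mathcal X\times\{1,\dots,m\}$. The *dimension* of $\mathcal F$ is the VC dimension of these indicators. This is the graph dimension (Natarajan 1989), and for $m=2$ it is the usual VC dimension.

In the transductive setting, a randomized algorithm receives a sample $S$ and may query its points. For every target $g\in\mathcal F$ it must output, with probability at least $2/3$, a set $S'\subseteq S$ with $|S'|\le m$ and $g(S')=g(S)$. Let $Q(\mathcal F,S)$ be the least worst-case number of queries of such an algorithm, and let
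$$Q_n(\mathcal F,D)=\min\Big\{q:\ \Pr_{S\sim D^n}[Q(\mathcal F,S)\le q]\ge \tfrac12\Big\}.$$
Define $Q^{\rm lab}(\mathcal F,S)$ and $Q^{\rm lab}_n(\mathcal F,D)$ in the same way for the task of outputting all the labels of $S$.

The *competitive ratio* $\rho(d,n)$ is the infimum of the numbers $\rho$ with the following property. Every class of dimension at most $d$ has an output identification algorithm that makes at most $\rho\cdot(Q_n(\mathcal F,D)+m)$ calls in expectation, for all $D$ and $f$ under which each value has probability at least $1/n$. The term $m$ is there because $m$ calls are always needed.

**Review from VC theory** We use three facts about a family of sets of VC dimension at most $d$.

- **(V1)** It induces at most $(M+1)^d$ patterns on $M$ points (Sauer 1972).
- **(V2)** With probability at least $1-\delta$, an i.i.d. sample of size $O\big(\frac1\gamma(d\log\frac2\gamma+\log\frac1\delta)\big)$ meets every member of probability greater than $\gamma$ (Blumer et al. 1989).
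- **(V3)** If it induces $p$ patterns on a sequence of points, then at most $dp$ pairs of these patterns differ in exactly one place (Haussler et al. 1994).

Logarithms are binary, and $c$ denotes absolute constants. We assume $1\le d\le n$ and $m\le n$. We also assume that $n$ exceeds an absolute constant, since otherwise plain sampling achieves our upper bounds. In Sect. 4, $o(1)$ tends to zero with $n$, uniformly in everything else.

## 3 Forecasting with induced samples

With the sample in hand, one can predict by a majority vote over the patterns induced on it, and every mistake halves their number. This section gives a substitute that does not need the sample.

### 3.1 Forecasters: definition

Let $\mu$ be the product of $D$ and the uniform distribution on the values. To sample from $\mu$ conditioned on $Y\subseteq\mathcal Z$, draw $x$ from the projection of $Y$ and a uniform value $y$, and repeat until $(x,y)\in Y$. This takes at most $m$ calls in expectation, and detects the case $\mu(Y)=0$.

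A *forecaster* is a randomized procedure with access to the oracle. It receives a chain $V_1\supseteq\dots\supseteq V_t$ of nonempty subsets of $\mathcal F$, and returns a function $P_t:\mathcal Z\to\{0,1,\bot\}$. A class $V$ *refutes* $P$ if there is a point $z$ such that $P(z)\ne\bot$ and $g(z)\neq P(z)$ for all $g\in V$.

The forecaster has *bound* $T\ge\log n$ if every fixed chain $V_1\supseteq\dots\supseteq V_{R+1}\neq\emptyset$ with $R\le200T$ satisfies:

- **(F1)** $E[\mu(P_t=\bot)]\le n^{-10}$ for each $t\le R$.
- **(F2)** $\sum_{t\le R}\Pr[V_{t+1}\text{ refutes }P_t]\le T$.

### 3.2 Forecasters: construction

**Lemma 1** *There is a forecaster with bound $T\le(c\log n)^d$ that makes $O(m(d+\log n))$ calls in expectation.*

*Proof* For a finite $A\subseteq\mathcal Z$, let $E_s(A)$ be the set of $z\notin A$ such that $V_s$ shatters $A\cup\{z\}$. Start with $A=\emptyset$ and $s=1$. Perform the following step $L=\lceil3(d+10\log n)\rceil$ times, stopping early if $\mu(E_s(A))=0$.

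> Draw $z$ from $E_s(A)$. If $V_t$ shatters $A\cup\{z\}$, *accept*: add $z$ to $A$. Otherwise *reject*: increase $s$ to the first index for which $V_s$ does not shatter $A\cup\{z\}$.

Throughout, $s\le t$ and $V_t$ shatters $A$, so $|A|\le d$. At the end, put $P_t=\bot$ on $E_t(A)$. For any other $z$, there is a pattern on $A$ such that all $g\in V_t$ with this pattern give $z$ the same bit. Let $P_t(z)$ be that bit.

For (F1), consider $\Phi=2^{-|A|}\mu(E_s(A))$, which never increases. The *lifetime* of $z\in E_s(A)$ is the largest $u\le t$ such that $V_u$ shatters $A\cup\{z\}$. With probability at least $1/2$, the points whose lifetime strictly exceeds that of the drawn point carry at most half the mass of $E_s(A)$. In that case $\Phi$ drops by a factor of at least two, whether we accept or reject. Hence $E[\Phi]\le(3/4)^L$ at the end, and
$$E[\mu(E_t(A))]\le2^d(3/4)^L\le n^{-10}.$$

For (F2), view the run as a path in a binary tree, going left on acceptance and right on rejection. Couple the runs for all $t$ by giving each node its own random seed. For a fixed chain and fixed seeds, the state $(A,s)$ at a node and the point drawn there do not depend on $t$. Where the paths for $t$ and $t+1$ first part, the former accepts and the latter rejects. So the path moves only to the right as $t$ grows.

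If $V_{t+1}$ refutes $P_t$, then it lacks some pattern on $A$, and the path must change. A path has at most $d$ left steps, so there are at most $T=\sum_{i\le d}\binom Li\le(c\log n)^d$ paths. This bounds the number of refutations for every choice of seeds. □

For large $d$ it is better to sample in batches. That construction is analyzed in the appendix, and gives the following.

**Lemma 2** *There is a forecaster with bound $T$, where $d\log n\le T\le2^{O(\sqrt{\log n\,\log(d\log n)})}$, that makes $mT^{O(1)}$ calls in expectation.*

## 4 Competing with the transductive setting: upper bounds

### 4.1 Generic covering algorithm

The algorithm uses a forecaster with bound $T$, and a budget $q$ with $m\le q\le2n$. For a large enough constant $c$, put
$$\lambda=\lceil3\log n\rceil,\qquad J=2q(\lambda+1),\qquad k=\lceil cd\log^2n\rceil .$$
It maintains the set $KN$ of values seen, and the set $V$ of functions consistent with the examples seen. Examples drawn inside the forecaster are ignored for this purpose. Let $V_t$ denote $V$ at the start of round $t$. Each round forms a guess $h$ for the target, and we write $\Delta_g=\{x:g(x)\neq h(x)\}$. For fixed $h$, the sets $\Delta_g$ form a family of VC dimension at most $d$.

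We treat two tasks together.

- For *identification*, $g$ *flags* $x$ if $g(x)\notin KN$, and $U$ is the set of points flagged by some $g\in V$.
- For *learning*, $g$ *flags* $x$ if $x\in\Delta_g$, and $U$ is the set of points on which $V$ is not unanimous.

In both cases $U$ only shrinks, and every point of $U$ is flagged by some $g\in V$. Round $t$ has three steps.

1. Run the forecaster $r=\lceil80\ln n\rceil$ times independently on $V_1,\dots,V_t$. Let $h(x)$ be a value $y$ for which the most runs give $P(x,y)=1$.
2. (Identification only.) Sample from $\{x:h(x)\notin KN\}$, and repeat as long as the answer is a new value.
3. For $j=1,\dots,J$, ending the round early if $D(U)=0$:
   - Draw $x_j$ from $U$. Choose $g_j\in V$ that flags $x_j$, where $V$ and $KN$ are taken just before this draw. Put $\Delta_j=\Delta_{g_j}$.
   - Let $W^\ell_j$ be the set of points that lie in at least $\ell$ of $\Delta_1,\dots,\Delta_j$. Let $b_j$ be the largest power of two dividing $j$. For each $\ell=1,\dots,\lambda$, draw $kb_j$ examples from the *block* $W^\ell_j\setminus W^\ell_{j-b_j}$.

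Since $\sum_jb_j\le J\lambda$, Steps 2 and 3 make $O(qd\log^5n)\le n^3$ calls.

### 4.2 Analysis of a round

The transductive algorithm yields a few sample points that together meet most of the sets $\Delta_j$. On the other hand, sampling from the blocks will prevent any sample point from lying in many of these sets, unless we find a point where $h$ is wrong.

**Lemma 3** *Fix $h$, $KN$ and a sample $S$. For identification, assume $Q(\mathcal F,S)+m\le q$ and $h(S)\subseteq KN$. For learning, assume $Q^{\rm lab}(\mathcal F,S)+m\le q$. Then there is a random set $C\subseteq S$ with $|C|\le q$ such that $\Pr[C\cap\Delta_g\neq\emptyset]\ge2/3$ for every $g\in\mathcal F$ that flags a point of $S$.*

*Proof* Run the optimal transductive algorithm on $S$, answering its queries by $h$. We may assume that it respects its query bound and produces an output whatever the answers are. Put the queried points into $C$. For identification, add the output set $S'$. For learning, add one point at which the output labeling differs from $h$, if there is one.

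Suppose that $C$ misses $\Delta_g$. Then the run on the target $g$, with the same coins, is identical. We claim that this run fails, which happens with probability at most $1/3$. For identification, $g(S')=h(S')\subseteq KN$, while $g(S)\not\subseteq KN$. For learning, a correct output would differ from $h$ on $S$, and the added point would lie in $\Delta_g$. □

Fix the history before round $t$, and let $P$ be a fresh output of the forecaster. Call $x$ *informative* if, with probability at least $1/8$, there is a $y$ for which $P(x,y)$ is a bit that disagrees with $f$. Call the budget *sufficient* if $q\ge Q_n(\mathcal F,D)+m$, with $Q^{\rm lab}_n$ in place of $Q_n$ for learning.

**Lemma 4** *Let the budget be sufficient and let $t\le 200T$. Given any history, with probability at least $1/3$, round $t$ either draws an informative point in Steps 2 and 3, or ends with $D(U)\le2J/n$.*

*Proof* We may assume $2J<n$. Let $B$ be the set of points $x$ that are not informative and have $h(x)\ne f(x)$. We first show that $B$ is tiny.

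By (F1) and Markov's inequality, all $x$ outside a set of mass $8mn^{-10}$ satisfy $\Pr[\exists y:P(x,y)=\bot]\le1/8$. If such an $x$ is not informative, then each run is correct on all the pairs $(x,y)$ with probability at least $3/4$. If more than half the runs are correct, then $h(x)=f(x)$. By Hoeffding's inequality,
$$E[D(B)]\le8mn^{-10}+e^{-r/8}\le9n^{-9}.$$

Next we introduce a sample that exists only in the analysis. Generate $x_1,x_2,\dots$ by rejection sampling from a single i.i.d. sequence $\xi_1,\xi_2,\dots\sim D$, independent of all other randomness. That is, $x_j$ is the next term that lies in the current $U$. Let $S=(\xi_1,\dots,\xi_n)$.

Let $W^*$ be the largest of the round's sets $W_j^{\lambda+1}$, $j\ge0$, that has mass at most $J2^{-\lambda}$. Let $W^*_{-i}$ be the same set for the run in which $\xi_i$ is deleted from the sequence and all other randomness is unchanged. Call a set *heavy* if its mass is at least $n^{-4}$. Each of the following events has probability $o(1)$.

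- **(a)** In Steps 2 and 3, an example drawn from a heavy set lies in $B$. The probability is at most $n^3\cdot n^4\cdot E[D(B)]$.
- **(b)** For some $j$, the sample from a block of iteration $j$ misses a set $\Delta_g$ whose relative mass in that block exceeds $1/(2\lambda b_j)$. Apply (V2) with $\delta=n^{-2}$ to each of the $J\lambda$ blocks.
- **(c)** The last set used in Step 2 is not heavy, yet meets $S$. The probability is at most $n^{-3}$.
- **(d)** The round ends with $D(U)>2J/n$, yet fewer than $J$ of the first $n$ terms are accepted. The probability is at most $\Pr[{\rm Bin}(n,2J/n)<J]\le e^{-J/4}$.
- **(e)** $\xi_i\in W^*_{-i}$ for some $i\le n$. Since $\xi_i$ is independent of $W^*_{-i}$, the probability is at most $nJ2^{-\lambda}$.

So with probability at least $1/2-o(1)\ge1/3$, none of these events occurs and the transductive complexity of $S$ is at most $q-m$. Suppose that this is the case, that no informative point is drawn, and that the round ends with $D(U)>2J/n$. We derive a contradiction.

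Since (a) does not occur, $h=f$ on every example drawn from a heavy set. The function $g_j$ is consistent with the earlier examples, and therefore
$$\Delta_j\text{ contains no example drawn from a heavy set in Steps 2 and 3 before }x_j.\tag{1}$$

We claim that for all $j\le J$ and $1\le\ell\le\lambda+1$,
$$D(W_j^\ell\setminus W_{j-1}^\ell)\le2^{1-\ell}.\tag{2}$$
This is trivial for $\ell=1$. Assume it for some $\ell\le\lambda$. The binary expansion of $j-1$ partitions $W^\ell_{j-1}$ into at most $\lambda$ blocks from earlier iterations. Let $Y$ be one of them, from iteration $i$, so that $D(Y)\le b_i2^{1-\ell}$. If $Y$ is heavy, then (1) and the absence of (b) give
$$D(\Delta_j\cap Y)\le D(Y)/(2\lambda b_i)\le2^{-\ell}/\lambda.$$
If $Y$ is not heavy, the same bound holds because $n^{-4}\le2^{-\lambda}/\lambda$. Since $W^{\ell+1}_j\setminus W^{\ell+1}_{j-1}\subseteq\Delta_j\cap W^\ell_{j-1}$, summing over the blocks proves (2) for $\ell+1$.

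By (2), $D(W_J^{\lambda+1})\le J2^{-\lambda}$. We deduce that each $\xi_i$ in $S$ lies in at most $\lambda+1$ of the sets $\Delta_j$.

- If $\xi_i$ is never accepted, deleting it changes nothing. Then $W^*_{-i}=W_J^{\lambda+1}$, and $\xi_i$ is outside this set because (e) does not occur.
- If $\xi_i$ is accepted as $x_j$, deleting it leaves the first $j-1$ iterations unchanged, so $W^*_{-i}\supseteq W^{\lambda+1}_{j-1}$. Thus $\xi_i$ lies in at most $\lambda$ of $\Delta_1,\dots,\Delta_{j-1}$. It was drawn from the heavy set $U$, so by (1) it lies in none of $\Delta_{j+1},\dots,\Delta_J$.

For identification, the last call of Step 2 returned an error or a point with $h\neq f$. Its set was therefore not heavy, and $h(S)\subseteq KN$ because (c) does not occur. So for either task Lemma 3 applies, with $KN$ taken at the start of Step 3.

Since (d) does not occur, every $g_j$ flags a point of $S$, namely $x_j$. By averaging, some $C\subseteq S$ with $|C|\le q$ meets at least $2J/3$ of the sets $\Delta_j$. But $C$ meets at most $q(\lambda+1)=J/2$ of them, a contradiction. □

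### 4.3 Active sample complexity

For a suitable constant $c$, let
$$\Lambda(d,n)=\min\Big\{(c\log n)^{d+5},\ 2^{c\sqrt{\log n\,\log(d\log n)}}\Big\}.$$
A *trial* consists of $200T$ rounds, starting from $V=\mathcal F$ and $KN=\emptyset$. With the better of the forecasters of Lemmas 1 and 2, a trial makes $O(q\Lambda(d,n))$ calls in expectation. Below we absorb constant factors into $c$.

If round $t$ draws an informative point, then $V_{t+1}$ refutes a fresh $P_t$ with probability at least $1/8$. Property (F2) holds for every chain, and in particular for the one that the algorithm produces. Hence at most $8T$ rounds draw an informative point.

Suppose that the budget is sufficient. By Lemma 4 and a Chernoff bound, with probability $1-o(1)$ more than $8T$ of the first $100T$ rounds have one of the two outcomes in that lemma. In that case $D(U)\le2J/n$ after $100T$ rounds. For learning, this is the required conclusion.

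**Theorem 1** *Given $n$ and a budget $q$ with $Q^{\rm lab}_n(\mathcal F,D)+m\le q\le2n$, the generic covering algorithm makes at most $q\Lambda(d,n)$ calls in expectation. With probability at least $3/4$, its examples determine the target outside a set of mass $O(q\log n/n)$.*

For identification we use the remaining rounds, and we dispense with the budget.

**Theorem 2** *For every class of dimension $d$ and every $n$, there is an output identification algorithm that makes at most $(Q_n(\mathcal F,D)+m)\,\Lambda(d,n)$ calls in expectation, for all $D$ and $f$ under which each value has probability at least $1/n$.*

*Proof* The preimage of a missing value is contained in $U$, since $f\in V$. Once $D(U)\le2J/n$, each draw from $U$ has that value with probability at least $1/(2J)$. The last $100T$ rounds therefore miss some value with probability at most $me^{-50T}=o(1)$. So a trial with a sufficient budget fails with probability at most $1/4$.

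Run independent trials with $q=m,2m,4m,\dots$, capped at $2n$. The cap is always sufficient, and the expected cost is a geometric series bounded by $O((Q_n(\mathcal F,D)+m)\Lambda(d,n))$. □

**Binary output values** When $m=2$ no forecaster is needed. Draw one example, and let $h$ be constantly equal to its value. The proof of Lemma 4 used the forecaster only to ensure that $h=f$ on examples from heavy sets, and now any example with $h\neq f$ completes the task.

With a sufficient budget, each round therefore has probability at least $1/3$ of finishing or reaching $D(U)\le2J/n$. From then on, each round finishes with probability at least $1-e^{-1/2}$. A constant number of rounds per trial suffices, which proves the next theorem.

**Theorem 3** *For $m=2$, Theorem 2 holds with $O(d\log^5n)$ in place of $\Lambda(d,n)$.*

## 5 Competing with the transductive setting: lower bounds

We build a long chain of points whose last point has the rare value. An algorithm that sees the chain can use binary search. For an oracle algorithm, each position of the chain is hidden among decoys until the previous position has been seen. Secret sharing keeps the dimension small: one point says nothing about the early part of the chain, while two suitable points determine it.

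**Theorem 4** *Let $a,b\ge1$, let $N=\binom{a+b}a$, and let $K$ be the power of two in $[4N,8N)$. Let either*
$$\text{(I)}\ \ d=a+1,\ \ \ell=2^aN\log K,\qquad\text{or}\qquad\text{(II)}\ \ d=2a+2,\ \ \ell=1.$$
*If $n\ge(\ell K^{b+1})^2$, then there are a three-valued class $\mathcal F=\{f_s\}$ of dimension at most $d$ and distributions $D_s$ with the following properties. Each value of $f_s$ has probability at least $1/n$ under $D_s$, and $Q_n(\mathcal F,D_s)=O(a\log N)$. Every output identification algorithm makes at least $N/2$ calls in expectation on some pair $(f_s,D_s)$.*

### 5.1 The function class

**The tree** Let $\mathcal T(a,b)$ be a single leaf if $a=0$ or $b=0$. Otherwise it has left subtree $\mathcal T(a-1,b)$ and right subtree $\mathcal T(a,b-1)$. It has $N$ leaves, called *positions*, which we number from left to right. Name each internal node by the last leaf of its left subtree, so that the internal nodes are $1,\dots,N-1$.

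Let $L_v$ and $R_v$ be the sets of leaves in the left and right subtrees of $v$, and let $A_t=\{v:t\in R_v\}$. Then $|A_t|\le b$, and $\max A_t=t-1$ for $t\ge2$. For every position $u$, the later positions are partitioned by the sets $R_v$ with $u\in L_v$, and there are at most $a$ of these sets.

**Secrets and shares** Identify the positions with distinct nonzero elements of the field $\mathbb F_K$. A *secret* is a tuple $s=(s_1,\dots,s_{N-1})$, where
$$s_v\in\mathbb F_K^{e_v},\qquad e_v=1+\sum_{u\in L_v,\ u<v}e_u .$$
Let $c_v$ be the concatenation of the vectors $s_u$ with $u\in L_v$ and $u<v$, followed by a zero. The *share* of $v$ at $t\in R_v$ is $c_v+t\,s_v$. The *signature* $\sigma_t(s)$ lists the shares at $t$ of the nodes in $A_t$, in increasing order of the nodes. It depends only on $s_1,\dots,s_{t-1}$. We need two properties.

- **(S1)** If $s$ and $s'$ have equal signatures at two positions of $R_v$, then $s_u=s'_u$ and $\sigma_u(s)=\sigma_u(s')$ for all $u\in L_v$.
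- **(S2)** Let $s$ be uniform and $i\le t$. Given $s_1,\dots,s_{i-1}$, the shares at $t$ of the nodes $v\ge i$ in $A_t$, together with $s_t$ if $t<N$, are independent and uniform.

For (S1), two shares of $v$ determine $c_v$ and $s_v$, and hence all $s_u$ with $u\in L_v$. A node $v'\in A_u$ either has $L_{v'}\subseteq L_v$, or is an ancestor of $v$ with $R_{v'}\supseteq R_v$. In both cases $c_{v'}$ and $s_{v'}$ are determined. For (S2), reveal $s_i,s_{i+1},\dots$ in order. The vector $c_v$ is known before $s_v$ is revealed, and $t\neq0$.

**The functions** Spell each $s_v$ as a word. In case (I) it is a string of bits, and in case (II) it is a single letter of a large alphabet. Let $s_N$ be the one-letter word $0$ over $\{0,1\}$, for every secret.

All words have length at most $\ell$. Indeed, the quantity $G(a,b)=1+\sum_ve_v$ satisfies $G(a,b)\le2G(a-1,b)+G(a,b-1)$, and so $G(a,b)\le2^aN$.

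The domain contains two *constant points*, on which all functions have the values $0$ and $1$ respectively. Its other points are the triples $(t,\alpha,w)$. Here $t$ is a position, $\alpha$ is a possible signature at $t$, and $w$ is a nonempty word over the alphabet of $s_t$, no longer than $s_t$. Define
$$f_s(t,\alpha,w)=\begin{cases}1&\text{if }\alpha=\sigma_t(s)\text{ and }w\text{ is a prefix of }s_t,\\2&\text{if }\alpha=\sigma_t(s)\text{ and }w\text{ differs from a prefix of }s_t\text{ exactly in its last letter},\\0&\text{otherwise.}\end{cases}$$

**Claim** *The class has dimension at most $d$.*

*Proof* Take a shattered set of pairs $(x,y)$. It involves no constant point. To the pair with $x=(t,\alpha,w)$ attach the event $\{s:f_s(x)=y\}$ if $y\ne0$, and the event $\{s:f_s(x)\ne0\}$ if $y=0$. Each event implies $\sigma_t(s)=\alpha$, and all Boolean combinations of the events are realized.

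Suppose that the pairs occupy $a+2$ or more positions, the least being $u$. Two of the other positions lie in one set $R_v$ with $u\in L_v$. By (S1), the conjunction of two events at those positions decides the event at $u$, which is impossible. So at most $a+1$ positions are occupied.

In case (I), each event at $t$ has the form "$\sigma_t(s)=\alpha$ and $s_t$ begins with $w'$", with $w'$ possibly empty. Two such events are nested or disjoint, so there is one pair per position. In case (II), three events at $t$ must have the same $\alpha$. They then realize at most five combinations, according to whether the signature is wrong, or it is right and $s_t$ is one of the three letters or none of them. So there are at most two pairs per position. □

### 5.2 The distributions

The *chain points* of $s$ at a position $t<N$ are the points $(t,\sigma_t(s),w)$ with $w$ a nonempty prefix of $s_t$. At $N$ there is one chain point, $(N,\sigma_N(s),1)$. The function $f_s$ has value $2$ on this last point, and value $1$ on the other chain points.

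Let $\nu_{t,|A_t|}$ be uniform on the chain points at $t$. For $0\le j<|A_t|$, obtain the *decoy* distribution $\nu_{t,j}$ from it as follows. Keep the first $j$ shares and the length of $w$. Draw the other shares uniformly at random, and if $t<N$ do the same for the letters of $w$.

Define a measure $M_s$ by giving weight $1$ to each constant point, adding $\sum_{t,j}K^{-j}\nu_{t,j}$, and removing from the decoy terms all points with $\alpha=\sigma_t(s)$. The remaining decoys have value $0$. Let $D_s$ be $M_s$ normalized.

The total weight is at most $2N+2\le K$. So every chain point and constant point has probability at least $\epsilon=1/(\ell K^{b+1})$, and the same holds for every value. There are at most $1/\epsilon$ such points. A sample of size $n\ge\epsilon^{-2}$ therefore contains them all with probability at least $1/2$.

**Claim** *If $S$ contains the constant points and the chain of $s$, then $Q(\mathcal F,S)=O(a\log N)$.*

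*Proof* Let the target be any $f_{s'}$. It suffices to find a point with value $2$. Let $u$ be the first index with $s'_u\ne s_u$, or $u=N$ if there is none. Say that a position *agrees* if the target has value $1$ on its longest chain point.

All positions before $u$ agree, while $u$ and $N$ do not. By (S1), at most one position agrees in each $R_v$ with $u\in L_v$. Hence at most $a$ positions after $u$ agree. Cut the positions into consecutive groups of $a+1$, the last possibly shorter. All the positions of a group agree if and only if the group lies entirely before $u$. Binary search over the groups finds $u$ with $O(a\log N)$ queries.

Since $\sigma_u(s')=\sigma_u(s)$, the chain points at $u$, ordered by length, have the values $1,\dots,1,2,0,\dots,0$. A second binary search, with $O(1+\log\ell)=O(a+\log N)$ queries, finds the value $2$. □

### 5.3 The cost of induced sampling

Let $s$ be uniform. By averaging, it suffices to consider a deterministic algorithm. Regard $M_s$ as a measure on labeled examples. We compare the real experiment with an ideal one, in which call $i\le N-1$ is answered from the following measure $I_i$.

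On the constant points and the positions $t\le i$, the measure $I_i$ equals $M_s$. For $t>i$, let $j_t$ be the number of nodes in $A_t$ that are smaller than $i$. Since $t-1\in A_t$, we have $j_t<|A_t|$. On these positions $I_i$ equals
$$G_i=\sum_{t>i}\ \sum_{j\le j_t}K^{-j}\nu_{t,j},$$
with no points removed and all labels $0$.

The measure $I_i$ depends only on $s_1,\dots,s_i$, and $G_i$ only on $s_1,\dots,s_{i-1}$. In the ideal experiment, condition on $s_1,\dots,s_{i-1}$ and the first $i-1$ answers. This fixes $G_i$ and the set $Y$ of call $i$, and leaves $s_i,s_{i+1},\dots$ uniform.

Let $H$ be the $L_1$ distance between the restrictions of $M_s$ and $I_i$ to $Y$. It has two sources.

- The terms with $j>j_t$ are absent from $I_i$. By (S2), $E[\nu_{t,j}]=\nu_{t,j_t}$ for each of them.
- The decoys with $\alpha=\sigma_t(s)$ are absent from $M_s$. By (S2), any given point is removed with probability at most $1/K$.

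Therefore
$$E[H]\le\Big(\frac1{K-1}+\frac1K\Big)G_i(Y)\le\frac{2\,G_i(Y)}{K-1}.$$
If $G_i(Y)=0$, then $H=0$ and the two answers have the same law. Otherwise their total variation distance is at most $H/I_i(Y)\le H/G_i(Y)$, whose expectation is at most $2/(K-1)$.

Couple the two experiments call by call. They diverge within the first $N-1$ calls with probability at most $2(N-1)/(K-1)\le1/2$. The ideal experiment never returns the value $2$. So with probability at least $1/2$ the real one takes at least $N$ calls. This completes the proof of Theorem 4. □

### 5.4 The competitive ratio

**Corollary 1** *For every fixed $d\ge2$, as $n\to\infty$,*
$$(\log n)^{d-1-o(1)}\le\rho(d,n)\le O\big((\log n)^{d+5}\big).$$
*For $\log n\le d\le n$ we have $\rho(d,n)=2^{\Theta(\sqrt{\log n\log d})}$. Both lower bounds hold with $m=3$.*

*Proof* The upper bounds follow from Theorem 2. Theorem 4 gives a ratio of $\Omega(N/(a\log N))$, and it remains to choose the parameters.

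For fixed $d$, use case (I) with $a=d-1$ and $b=\lfloor\log n/(3a\log\log n)\rfloor$. Since $N\le(b+1)^a$, for large $n$ we have $\log K\le a\log\log n$ and $\log\ell=O(\log\log n)$. Thus $(\ell K^{b+1})^2\le n$. Also $N\ge(b/a)^a=(\log n)^{d-1-o(1)}$, while $a\log N=O(\log\log n)$.

For the second statement we may assume $d\le n^{1/256}$, because $\rho$ is monotone in $d$. Use case (II) with $a=\lfloor d/2\rfloor-1$ and $b=\lfloor\sqrt{\log n/(4\log d)}\rfloor\ge8$. Then $K\le8(a+1)^b\le d^b$, so $K^{2(b+1)}\le d^{4b^2}\le n$. Since $d\ge\log n$, for large $n$ we have $a/b\ge\sqrt d$ and $a\log N\le d^2$. Hence $N\ge(a/b)^b\ge d^{b/2}$, and the ratio is $\Omega(d^{b/4})$. □

**The choice of benchmark** One cannot compete instead with an algorithm that knows $D$ and is promised that all values occur. Take the indicators of single points on a domain of at least $1/\epsilon$ points, a class of dimension one. Let the target point $z$ be uniform, and let $D$ put mass $\epsilon\le1/2$ on $z$ and spread the rest uniformly. Two calls suffice when $D$ is known. Otherwise, argue as in Sect. 5.3, with ideal answers that are uniform on $Y$ and labeled $0$. Each call diverges with probability $O(\epsilon)$, so $\Omega(1/\epsilon)$ calls are needed.

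## 6 Conclusion and open problems

For every class of finite dimension, the induced distribution example oracle can replace the unlabeled sample at a polylogarithmic cost, on each distribution separately. The degree of the polylogarithm is the dimension, up to an additive constant. Three output values already force this degree, and two do not.

The additive gap between $d-1$ and $d+5$ remains, and we have not settled the ratio for all $d$ between constant and $\log n$. Our lower bound is for identification, and we do not know whether the factor in Theorem 1 can be made polynomial in $d$ and $\log n$. It would also be useful to find natural classes for which the generic covering algorithm can be implemented efficiently.

## Appendix: Large dimension: analysis

We prove Lemma 2. Let
$$\kappa=\lceil(d\log n)^2\rceil,\qquad L=\Big\lceil\sqrt{10\log n/\log\kappa}\Big\rceil,\qquad T=\kappa^L,\qquad M=800dT^2 .$$
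Then $T$ lies in the stated range, $\log M=O(\log n)$, and $T^{-L}\le n^{-10}$.

Start with $Y=\mathcal Z$ and $s=1$. Perform the following stage $L$ times, stopping early if $\mu(Y)=0$.

1. Draw a sample $A$ of $M$ points from $Y$. Let $p_u$ be the number of patterns that $V_u$ induces on $A$.
2. Cut the indices $s,s+1,\dots$ into *epochs*. A new epoch begins as soon as $p_u$ is at most $2/3$ of its value at the start of the current epoch. Reset $s$ to the start of the epoch that contains $t$.
3. For each $z\in Y$, check whether there is a bit $\beta$ such that $\{g\in V_s:g(z)\neq\beta\}$ induces at most $\frac23p_s$ patterns on $A$. If so, set $P_t(z)=\beta$ and remove $z$ from $Y$.

At the end, put $P_t=\bot$ on $Y$. The expected number of calls is at most $mML=mT^{O(1)}$.

We first verify (F2). By (V1), a stage has $O(d\log M)\le\kappa$ epochs. View the run as a path in a tree, where the branch at each stage is the number of the epoch containing $t$. Give each node its own seed, as in Lemma 1. The path again moves only to the right as $t$ grows.

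Suppose that $V_{t+1}$ refutes a bit assigned in some stage. In that stage $p_{t+1}\le\frac23p_s$, so $t+1$ lies in a later epoch and the path changes. There are at most $\kappa^L=T$ paths, which gives (F2).

For (F1), condition on the earlier stages, so that $Y$ is fixed, and fix $u\le t$. Call $z$ *ambiguous* for $u$ if, for both bits $\beta$, the class $\{g\in V_u:g(z)=\beta\}$ induces more than $\frac23p_u$ patterns on $A$.

Take $M+1$ independent points from $Y$. Let $p$ be the number of patterns that $V_u$ induces on them, and let $p^{(i)}$ be this number when point $i$ is omitted. If point $i$ is ambiguous with respect to the others, then $p>\frac43p^{(i)}$, and so $p-p^{(i)}>p/4$. The difference $p-p^{(i)}$ counts the pairs of patterns that differ exactly at $i$. By (V3), at most $4d$ of the points are ambiguous. By symmetry, a fresh point of $Y$ is ambiguous for $u$ with probability at most $4d/M$.

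A point stays in $Y$ only if it is ambiguous for some $u\le t\le200T$. Each stage therefore multiplies the expected mass of $Y$ by at most $200T\cdot4d/M=1/T$. After $L$ stages the expected mass is at most $T^{-L}\le n^{-10}$. □
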